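\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Descent diffeomorphisms for locally Lipschitz multiobjective optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask how regular one step of a nonsmooth descent method can be as a function of the current point. We show that every locally Lipschitz multiobjective optimization problem (MOP) admits a $C^\infty$ diffeomorphism $g$ with $\|Dg-I\|\le 1/2$ that fixes exactly the Pareto critical points and decreases every objective by at least one tenth of the amount guaranteed by the exact Goldstein step. These constants do not depend on the dimension or on the objectives, whereas averaging by convolution loses a factor $\sqrt n$ in $\R^n$. On a finite set of sample points, a bi-Lipschitz version can be computed with a dimension-free number of descent tests and subgradient searches per point, by sharing subgradients between neighboring points. We prove that without such sharing, exponentially many evaluations are needed. Finally, we show that no $\ell_p$-norm with $p\neq2$ allows for dimension-free constants.
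\end{abstract}

\section{Introduction}

When several objectives have to be minimized at once, the solution is typically a whole set of compromises, the \emph{Pareto set}. One way to compute it is to regard a descent method as a dynamical system $x_{j+1}=g(x_j)$ and to cover its attractor by the \emph{subdivision algorithm} \cite{DH,DSH}. Since this algorithm infers the image of a box from the images of a few sample points, it relies on the regularity of $g$.

For locally Lipschitz multiobjective optimization problems (MOPs), Gebken and Peitz \cite{GP} built a descent method from the direction in \cite{AGG}, the Goldstein $\eps$-subdifferential \cite{G} and its approximation in \cite{MY}. Their method is \emph{autonomous}, i.e., each step is computed from the current point alone, so it defines a map $g$. They observe that this map is discontinuous near the nonsmooth points, while the theory of the subdivision algorithm asks for a diffeomorphism, and as a heuristic remedy they replace $g$ by one of its iterates \cite[Section 4.3]{GP}. This raises the question whether discontinuity is the price of sufficient descent. Can a diffeomorphism with small distortion achieve the decrease of the Goldstein step, and if so, can it be computed?

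The existing tools give only partial answers. Even for smooth MOPs, the steepest descent direction is in general only H\"older continuous \cite{S}. Partitions of unity yield the pseudo-gradient fields and deformations of nonsmooth critical point theory \cite{Ch,DLR}, but no uniform Lipschitz constants. Averaging unit vectors over a ball of radius $\eps$ in $\R^n$ gives a Lipschitz constant of order $\sqrt n/\eps$ (cf.~\cite{DBW}). To guarantee small distortion, one then has to shorten the step, and with it the decrease, by a factor of order $\sqrt n$. The Lasry--Lions regularization \cite{LL} has dimension-free constants, but its gradient yields descent for a surrogate of the objective. The complexity theory of Goldstein's method (e.g., \cite{ZLJSJ,DDLPY,K,DY}) studies the cost of steps and critical points rather than the dependence of a step on the current point. The closest result we know of is by Kornowski and Shamir \cite{KS}, who showed that estimating the gradient of a smooth surrogate with dimension-free constants takes exponentially many evaluations.

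In this article, we show that the loss of $\sqrt n$ can be avoided entirely. For every $\theta\in(0,1)$, there is a $C^\infty$ diffeomorphism $g$ with $\|Dg-I\|\le\theta$ that achieves the fraction $2\theta/(2\theta+9)$ of the Goldstein decrease and has the Pareto critical set as its fixed point set (Theorem \ref{thm:main}). No fraction above $\theta$ is possible in general. A bi-Lipschitz map with a corresponding guarantee on a given finite set can be computed with $O(L^2/\delta^2)$ descent tests and subgradient searches per point, where $L$ is a Lipschitz constant and $\delta$ is the tolerance for criticality (Theorem \ref{thm:algo}). This is the order of the usual bound for a single descent direction \cite{ZLJSJ,DDLPY}. In contrast, an autonomous method needs $\exp(\Omega(n))$ evaluations to achieve dimension-free constants, even on problems where the method from \cite{GP} accepts its first trial direction (Theorem \ref{thm:auto}). Thus, what stands in the way of a regular descent map is the autonomy of the method.

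The article is organized as follows. Section \ref{sec:basics} collects the required notions. In Section \ref{sec:main}, we introduce a nonlinear average of directions, use it to construct and compute descent maps, and return to the subdivision algorithm. Section \ref{sec:lower} contains the lower bounds for autonomous methods and for non-Euclidean norms. We close with open questions in Section \ref{sec:conclusion}.

\section{Nonsmooth multiobjective optimization}\label{sec:basics}

We consider the minimization of $f=(f_1,\dots,f_k):\R^n\to\R^k$ with locally Lipschitz components. Except in Section \ref{sec:norms}, $\|\cdot\|$ is the Euclidean norm and $B_\eps(x)$ is the closed ball. By $\partial f_i$ we denote the Clarke subdifferential, which has nonempty, convex and compact values, is locally bounded and has a closed graph \cite{C}.

\begin{definition}
For $\eps\ge0$ and $x\in\R^n$ let
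\[
F_\eps(x):=\conv\Big(\bigcup_{i=1}^k\ \bigcup_{y\in B_\eps(x)}\partial f_i(y)\Big),\qquad \sigma_\eps(x):=\dist(0,F_\eps(x)).
\]
The \emph{Pareto critical set} is $P_c:=\{x:\sigma_0(x)=0\}$, and $x$ is \emph{$(\eps,\delta)$-critical} if $\sigma_\eps(x)\le\delta$.
\end{definition}

The sets $F_\eps(x)$ are compact, and for $x\notin P_c$ we have $\sigma_\eps(x)>0$ for small $\eps>0$. Let $u_\eps(x):=-\bar\xi/\|\bar\xi\|$ for the shortest element $\bar\xi$ of $F_\eps(x)$, with $u_\eps(x):=0$ if $\bar\xi=0$. The projection inequality gives
\begin{equation}\label{eq:proj}
\langle u_\eps(x),\xi\rangle\le-\sigma_\eps(x)\quad\forall\xi\in F_\eps(x).
\end{equation}
The mean value theorem \cite[Thm.~2.3.7]{C} states that $f_i(x')-f_i(x)=\langle\xi,x'-x\rangle$ for a subgradient $\xi$ of $f_i$ at some point between $x$ and $x'$. Hence the \emph{Goldstein step} $x\mapsto x+\eps u_\eps(x)$ decreases every objective by at least $\eps\sigma_\eps(x)$. We measure other maps against this decrease. From now on, $\eps>0$ is fixed.

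\begin{definition}\label{def:map}
Let $\kappa,\theta>0$. A map $g:\R^n\to\R^n$ is a \emph{$(\kappa,\theta)$-descent map} for $f$ if $\Lip(g-\id)\le\theta$ and, for all $x\in\R^n$ and $i\in\{1,\dots,k\}$,
\[
\|g(x)-x\|\le\eps,\qquad f_i(g(x))\le f_i(x)-\kappa\eps\sigma_\eps(x).
\]
\end{definition}

If $\theta<1$, then by the contraction principle, $g$ is a homeomorphism with $\Lip(g)\le1+\theta$ and $\Lip(g^{-1})\le(1-\theta)^{-1}$. If $g$ is also smooth, then it is a diffeomorphism. The following example shows what we can hope for.

\begin{example}\label{ex:abs}
Let $n=k=1$ and $f(x)=|x|$. The Goldstein step jumps at $\pm\eps$. For $x>\eps$ we have $\sigma_\eps(\pm x)=1$, so a $(\kappa,\theta)$-descent map satisfies $g(x)-x\le-\kappa\eps$ and $g(-x)+x\ge\kappa\eps$. Letting $x\to\eps$ yields $\kappa\le\theta$.
\end{example}

\section{Regular descent maps for nonsmooth MOPs}\label{sec:main}

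By \eqref{eq:proj}, the direction $u_\eps(y)$ is also a descent direction at points $x$ near $y$, and this property is preserved under convex combinations. We may therefore average the directions of nearby points with any weights we like. To avoid a dependence on the dimension, we will let the weights depend on the directions themselves.

\subsection{Averaging of directions}

Let $\tau>0$ and let $S\subseteq\R^n\times\R^m$ be nonempty and closed with $\|w\|\le1$ for all $(y,w)\in S$. By a \emph{combination} $\lambda$ we mean finitely many $(y_j,w_j)\in S$ with weights $\lambda_j>0$ that sum to one. For $x\in\R^n$, we minimize
\begin{equation}\label{eq:J}
J_x(\lambda):=\sum_j\lambda_j\|y_j-x\|^2+\Big\|\sum_j\lambda_j(y_j-x)\Big\|^2+\tau^2\Big\|\sum_j\lambda_jw_j\Big\|^2
\end{equation}
over all combinations. The first and the last term are familiar from bundle methods with locality measures \cite{Ki}. A similar expression, with the constraint $\sum_j\lambda_jy_j=x$, is used as a stationarity measure in \cite{ZC}. In the following lemma, the middle term allows us to use the monotonicity argument that Minty \cite{M} gave for resolvents.

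\begin{lemma}\label{lem:avg}
For every $x$, the minimum $J^*(x)$ of $J_x$ is attained, and $A(x):=\sum_j\lambda_jw_j$ is the same for all minimizers. Let $d(x):=\min\{\|y-x\|:(y,w)\in S\}$.
\begin{itemize}
\item[a)] $\Lip(A)\le1/\tau$.
\item[b)] Every point $(y_j,w_j)$ of a minimizer satisfies $\|y_j-x\|\le2.2\,\tau+3d(x)$, and $w_j$ minimizes $\langle A(x),w\rangle$ among all $w$ with $(y_j,w)\in S$.
\item[c)] If $\tilde J^*$ and $\tilde A$ belong to a nonempty closed subset of $S$, then
\[
\tilde J^*(x)\ge J^*(x)+\tau^2\|\tilde A(x)-A(x)\|^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a combination $\lambda$ let $\bar z:=\sum_j\lambda_j(y_j-x)$, $\bar w:=\sum_j\lambda_jw_j$ and
\begin{align*}
\ell(y,w)&:=\|y-x\|^2+2\langle\bar z,y-x\rangle+2\tau^2\langle\bar w,w\rangle,\\
\mu&:=\sum_j\lambda_j\ell(y_j,w_j)=\sum_j\lambda_j\|y_j-x\|^2+2\|\bar z\|^2+2\tau^2\|\bar w\|^2.
\end{align*}
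For any other combination $\lambda'$, expanding the squares gives
\begin{equation}\label{eq:expand}
J_x(\lambda')-J_x(\lambda)=\sum_j\lambda'_j\ell(y'_j,w'_j)-\mu+\|\bar z'-\bar z\|^2+\tau^2\|\bar w'-\bar w\|^2.
\end{equation}
Let $\lambda$ be a minimizer. Moving a small weight to an arbitrary point of $S$ shows that
\begin{equation}\label{eq:opt}
\ell\ge\mu\text{ on }S,\quad\text{and hence}\quad\ell(y_j,w_j)=\mu\text{ for all }j.
\end{equation}
This yields the second claim in b) and, together with \eqref{eq:expand}, the uniqueness of $\bar w$ and c).

For a), let $\lambda'$ be a minimizer for a second point $x'$, with $\bar z'$ now taken relative to $x'$. Up to a constant, $\ell(y,w)$ equals $\|y\|^2+2\langle\bar z-x,y\rangle+2\tau^2\langle\bar w,w\rangle$. By \eqref{eq:opt}, its mean under $\lambda'$ is at least its mean under $\lambda$. We add the same inequality with $x$ and $x'$ exchanged. The terms $\|y\|^2$ cancel, and since the means of $y$ are $x+\bar z$ and $x'+\bar z'$, we obtain
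\[
\tau^2\|\bar w'-\bar w\|^2\le\langle(x'-x)-(\bar z'-\bar z),(x'-x)+(\bar z'-\bar z)\rangle\le\|x'-x\|^2.
\]

For the first claim in b), let $a:=\|\bar z\|$, $b:=\tau\|\bar w\|\le\tau$ and $d:=d(x)$. Jensen's inequality and \eqref{eq:opt} at a point of $S$ that attains $d$ give
\[
3a^2+2b^2\le\mu\le d^2+2ad+2\tau b.
\]
In particular, $3a^2-2ad-d^2\le2b(\tau-b)\le2\tau^2-2\tau b$. For $e:=\|y_j-x+\bar z\|$ it follows that
\[
e^2=\mu+a^2-2\tau^2\langle\bar w,w_j\rangle\le(a+d)^2+4\tau b\le4\tau^2-5a^2+6ad+3d^2.
\]
With $t:=a-0.6d$, this reads $e^2+5t^2\le4\tau^2+4.8d^2$. By the Cauchy--Schwarz inequality,
\[
\|y_j-x\|\le e+t+0.6d\le\sqrt{1.2\,(4\tau^2+4.8d^2)}+0.6d\le2.2\tau+3d.
\]

It remains to show existence. For $T\ge d$, the set $S_T:=\{(y,w)\in S:y\in B_T(x)\}$ is nonempty and compact. Since $J_x$ is a continuous function of the mean of $(y,w,\|y\|^2)$, and convex hulls of compact sets are compact, there is a minimizer among the combinations in $S_T$. By the above estimate applied to $S_T$, it lies in $S_{2.2\tau+3d}$. So the minimal value is the same for all large $T$, and it is the minimum over $S$.
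\end{proof}

\begin{example}
The middle term in \eqref{eq:J} cannot be omitted. Let $\tau=1$ and $S=\{(1,\eta),(-1,-\eta)\}$ with $\eta\in(0,1]$. Near zero, we have $A(x)=2\eta x/(1+\eta^2)$. Without the middle term we would get $x/\eta$, whose slope is unbounded as $\eta\to0$.
\end{example}

Applying the lemma to the subgradients themselves gives a Lipschitz continuous substitute for the direction from \cite{AGG}, with the same descent inequality and the same zeros.

\begin{corollary}\label{cor:dir}
If all $f_i$ are $L$-Lipschitz, then there is a map $v:\R^n\to\R^n$ with $\Lip(v)\le2.2L/\eps$ and $v^{-1}(0)=P_c$ such that for all $x$,
\[
v(x)\in-F_\eps(x)\quad\text{and}\quad\langle v(x),\xi\rangle\le-\|v(x)\|^2\quad\forall\xi\in F_0(x).
\]
\end{corollary}

\begin{proof}
Let $S:=\{(y,-\xi/L):y\in\R^n,\ \xi\in\bigcup_i\partial f_i(y)\}$, $\tau:=\eps/2.2$ and $v:=LA$. Since $d\equiv0$, Lemma \ref{lem:avg} gives the Lipschitz constant and $v(x)\in-F_\eps(x)$. Evaluating \eqref{eq:opt} at $(x,-\xi/L)$ yields
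\[
\langle v(x),\xi\rangle\le-\|v(x)\|^2-\frac{L^2}{2\tau^2}\sum_j\lambda_j\|y_j-x\|^2,
\]
which extends to all $\xi\in F_0(x)$ by convexity. So $x\in P_c$ implies $v(x)=0$. Conversely, $v(x)=0$ forces $y_j=x$ for all $j$, and thus $0\in F_0(x)$.
\end{proof}

For $f(x)=L|x|$, every selection of $-F_\eps$ has Lipschitz constant at least $L/\eps$, so only the factor $2.2$ could be improved.

\subsection{Construction of the diffeomorphism}

To remove the dependence on $L$ and to obtain steps of length comparable to $\eps$, we average normalized Goldstein directions instead of subgradients. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R^k$ be locally Lipschitz, $\theta\in(0,1)$ and $\kappa:=2\theta/(2\theta+9)$. Then there is a $C^\infty$ diffeomorphism $g$ of $\R^n$ such that
\begin{itemize}
\item[a)] $g$ is a $(\kappa,\theta)$-descent map for $f$,
\item[b)] $g(x)=x$ if $x\in P_c$, and $f_i(g(x))<f_i(x)$ for all $i$ if $x\notin P_c$.
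\end{itemize}
\end{theorem}

\begin{proof}
We write $g=g_2\circ g_1$, where $g_1$ provides the decrease in a), and $g_2$ is a small perturbation of the identity that moves the remaining noncritical points.

Let $h:=\kappa\eps$ and $r:=(\eps-h)/2=2.25h/\theta$. Choose $\tau$ with $h/\theta<\tau<r/2.2$ and set $\eta:=(r-2.2\tau)/4$. Let $Y$ be a lattice with $\dist(x,Y)\le\eta$ for all $x$, and let $A$ be the map from Lemma \ref{lem:avg} for $S:=\{(y,u_{r+h}(y)):y\in Y\}$. Let $U$ be the convolution of $A$ with a $C^\infty$ probability density supported in $B_\eta(0)$. Then $U$ is smooth and $\Lip(U)\le1/\tau$. By Lemma \ref{lem:avg} b), for each $x$ there are convex weights $\lambda_y$ with
\[
U(x)=\sum_{y\in Y\cap B_r(x)}\lambda_y\,u_{r+h}(y).
\]
For $y\in B_r(x)$ we have $F_h(x)\subseteq F_{r+h}(y)\subseteq F_\eps(x)$. So by \eqref{eq:proj} and the mean value theorem, $g_1:=\id+hU$ satisfies
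\begin{equation}\label{eq:g1}
f_i(g_1(x))-f_i(x)\le-h\sum_y\lambda_y\,\sigma_{r+h}(y)\le-h\sigma_\eps(x)\quad\forall i.
\end{equation}
If $g_1(x)\ne x$, then the middle expression is negative. If $x\in P_c$, then $u_{r+h}(y)=0$ for all $y\in B_r(x)$, so $g_1(x)=x$. Furthermore, $\theta_1:=\Lip(g_1-\id)\le h/\tau<\theta$.

The map $g_2$ comes from a pseudo-gradient field as in \cite{Ch}. Cover $\R^n\setminus P_c$ by the interiors of at most countably many balls $B_{r_j}(p_j)$, $j\ge1$, with $\sigma_{r_j}(p_j)>0$. These balls do not meet $P_c$. For $\gamma>0$, choose smooth functions $\varphi_j\ge0$ that are positive exactly on these interiors and whose derivatives of order $0,\dots,j$ are bounded by $2^{-j}\gamma$. Then $V:=\sum_j\varphi_j\,u_{r_j}(p_j)$ is smooth, vanishes on $P_c$ and satisfies $\|V\|\le\gamma$ and $\Lip(V)\le\gamma$. Along a solution of $\dot x=V(x)$, \eqref{eq:proj} shows that for almost all $t$,
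\[
\frac{d}{dt}f_i(x(t))\le\max_{\xi\in\partial f_i(x(t))}\langle\xi,V(x(t))\rangle\le-\sum_j\varphi_j(x(t))\,\sigma_{r_j}(p_j).
\]
Thus the time-one map $g_2$ of this flow fixes $P_c$ pointwise and strictly decreases all objectives elsewhere. It satisfies $\|g_2-\id\|\le\gamma$ and, by Gronwall's inequality, $\Lip(g_2-\id)\le e^\gamma-1$.

The composition $g$ is smooth and satisfies b) and, by \eqref{eq:g1}, the required decrease. For small $\gamma$, we have $\|g-\id\|\le h+\gamma\le\eps$ and $\Lip(g-\id)\le\theta_1+(e^\gamma-1)(1+\theta_1)\le\theta$. In particular, $g$ is a diffeomorphism.
\end{proof}

The choice $\theta=1/2$ gives $\kappa=1/10$. Together with Example \ref{ex:abs}, the theorem shows that in every dimension, the best fraction $\kappa$ that can be guaranteed lies between $2\theta/11$ and $\theta$.

\begin{remark}
A $(\kappa,\theta)$-descent map with the same constants exists on every Hilbert space, if $F_\eps$ is defined by closed convex hulls. Indeed, for a finite set $X$, Lemma \ref{lem:avg} applied to $\{(y,u_{r+h}(y)):y\in X\}$ gives vectors $U(x)$, $x\in X$, in the unit ball with
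\[
\|U(x)-U(x')\|\le\|x-x'\|/\tau,\qquad\langle U(x),\xi\rangle\le-\sigma_\eps(x)\quad\forall\xi\in F_h(x).
\]
These conditions are weakly closed and the unit ball is weakly compact. By Tychonoff's theorem, they can be satisfied for all points at once, and we take $g=\id+hU$.
\end{remark}

\subsection{Computation on a set of sample points}

Theorem \ref{thm:main} uses exact Goldstein directions, which are not available in practice. We now consider the situation in the subdivision algorithm, where $g$ is needed on a finite set $X$ of sample points. As in \cite{MY,GP}, we only compute a new subgradient when a descent test fails. The difference is that we pass this subgradient on to all nearby points of $X$.

Let $\delta>0$ and $\|\xi\|\le L$ for all $\xi\in F_\eps(x)$, $x\in X$. Set $h:=\eps/10$, $\tau:=2h$ and $r:=4.5h$. For each $y\in X$, we store a finite set $W_y$ of subgradients and define
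\[
K_y:=\{(u,s)\in\R^n\times\R:\|u\|\le s\le1,\ \langle u,\xi\rangle+\delta s\le0\ \ \forall\xi\in W_y\}.
\]
This set is convex and compact and contains $(0,0)$. By the projection inequality, it contains a point with $s=1$ unless $\conv(W_y)$ has an element of norm less than $\delta$. We apply Lemma \ref{lem:avg} to
\[
S:=\{(y,(u,1-s)):y\in X,\ (u,s)\in K_y\}
\]
and write $A(x)=(U(x),1-\bar s(x))$, so that $\|U(x)\|\le\bar s(x)\le1$. Evaluating $A$ is a convex problem in the variables $\lambda_y$ and $(u_y,s_y)\in\lambda_yK_y$, which requires no evaluations of $f$ and which we assume to be solved exactly. In Algorithm \ref{algo}, $A$ always refers to the current sets $W_y$.

\begin{algorithm}
\caption{Compute descent map}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Finite set $X$, tolerances $\eps,\delta>0$ and $\beta\in(0,1/12]$, bound $L$.
\STATE Set $W_y=\emptyset$ for all $y\in X$ and $\gamma=\beta\delta/\sqrt{L^2+\delta^2}$.
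\STATE Choose $x\in X$ for which $a_x$ is undefined or $\|A(x)-a_x\|\ge\gamma$. If there is none, return $g=\id+hU$.
\STATE Set $a_x=A(x)$. If $f_i(x+hU(x))\le f_i(x)-h\delta(\bar s(x)-2\beta)$ for all $i$, go to step 2.
\STATE For one violated index $i$, find $t\in[0,h]$ and $\xi\in\partial f_i(x+tU(x))$ with
\[
\langle\xi,U(x)\rangle+\delta\bar s(x)>\beta\delta.
\]
\STATE Add $\xi$ to $W_y$ for all $y\in X\cap B_r(x)$ and go to step 2.
\end{algorithmic}
\end{algorithm}

The subgradient in step 4 exists by the mean value theorem. Since an update at one point changes the directions at its neighbors, a point may have to be tested again after it has passed. The following theorem shows that the number of tests per point nevertheless does not depend on $n$, $k$ or the size of $X$.

\begin{theorem}\label{thm:algo}
Algorithm \ref{algo} executes steps 3 and 4 at most $1+\beta^{-2}(1+L^2/\delta^2)$ times for each $x\in X$. It returns a homeomorphism $g$ of $\R^n$ with $\Lip(g-\id)\le1/2$. For each $x\in X$, either one of the sets $\conv(W_y)$ contains an element of $F_\eps(x)$ of norm less than $\delta$, which certifies that $x$ is $(\eps,\delta)$-critical, or
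\[
f_i(g(x))\le f_i(x)-\eps\delta/40\quad\forall i.
\]
In both cases, $f_i(g(x))\le f_i(x)-\delta\|g(x)-x\|+\beta\eps\delta$ for all $i$.
\end{theorem}

\begin{proof}
The Lipschitz bound follows from Lemma \ref{lem:avg} a). Fix $x\in X$. Then $d(x)=0$, so $0\le J^*(x)\le\tau^2$ at all times, and minimizers only use points $y\in B_r(x)$. The set $S$ can only shrink. By Lemma \ref{lem:avg} c), $J^*(x)$ increases by at least $\tau^2\gamma^2$ between two consecutive tests at $x$. So there are at most $1+\gamma^{-2}$ such tests.

Suppose that a test at $x$ fails and produces $\xi$. At all later times, $\xi\in W_y$ for all $y\in X\cap B_r(x)$, and hence $\langle\xi,U(x)\rangle+\delta\bar s(x)\le0$. Comparing this with step 4 and using $\|(\xi,\delta)\|\le\sqrt{L^2+\delta^2}$, we see that $A(x)$ stays at a distance greater than $\gamma$ from the value that failed. Thus the last test at $x$ was passed, and the final $A(x)$ is within $\gamma$ of the value that passed. Since $(u,s)\mapsto f_i(x+hu)+h\delta s$ is $h\sqrt{L^2+\delta^2}$-Lipschitz for $\|u\|\le1$, we get
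\begin{equation}\label{eq:final}
f_i(g(x))\le f_i(x)-h\delta(\bar s(x)-3\beta)\quad\forall i.
\end{equation}
As $\|g(x)-x\|\le h\bar s(x)$, this implies the last claim.

By construction, $W_y\subseteq F_{r+h}(y)\subseteq F_\eps(x)$ for $y\in X\cap B_r(x)$. So if there is no certificate for $x$, then all the corresponding $K_y$ contain a point with $s=1$. We claim that $\bar s(x)\ge1/2$ in this case. By Lemma \ref{lem:avg} b), each pair $(u,s)$ in a minimizer of $J_x$ minimizes the linear function
\[
\psi(u,s):=\langle U(x),u\rangle-(1-\bar s(x))s
\]
over its set $K_y$. On $K_y$ we have $\psi(u,s)\le(2\bar s(x)-1)s$. If $\bar s(x)<1/2$, then the minimum is negative. A minimizer then has $s>0$, and since $(u,s)/s\in K_y$, it has $s=1$. This gives $\bar s(x)=1$, a contradiction. So $\bar s(x)\ge1/2$, and \eqref{eq:final} yields a decrease of at least $h\delta/4=\eps\delta/40$.
\end{proof}

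\begin{remark}\label{rem:search}
If $U(x)=0$, then any $\xi\in\partial f_i(x)$ works in step 4. Otherwise, after adding a linear function to $f_i$, step 4 is the task of the bisection in \cite[Algorithm 1]{GP}, a variant of which terminates for weakly lower semismooth functions \cite[Thm.~1]{Ge}. One can also draw $t$ uniformly at random, as in \cite{ZLJSJ}. After a failed test, the function
\[
t\mapsto\max_{\xi\in\partial f_i(x+tU(x))}\langle\xi,U(x)\rangle+\delta\bar s(x)
\]
is at most $L+\delta$ and has mean greater than $2\beta\delta$ on $[0,h]$. So it exceeds $\beta\delta$ with probability at least $\beta\delta/(L+\delta)$. If an evaluation returns the subdifferential, the expected number of evaluations per point of $X$ is therefore bounded in terms of $\beta$ and $L/\delta$ alone.
\end{remark}

\subsection{Application to the subdivision algorithm}

For the map $g$ from Theorem \ref{thm:main}, the classical arguments from \cite{DH,J} apply, and one sample point per box is sufficient. Starting with a compact box $Q$, in step $j$ we halve all current boxes in every coordinate. Let $2r_j$ be the diameter of the new boxes. We keep those that intersect $B_{2r_j}(g(z))$ for the center $z$ of some new box, and denote their union by $Q_j$.

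\begin{corollary}
We have $\bigcap_jQ_j=\mathcal A:=\bigcap_{l\ge0}g^l(Q)\supseteq P_c\cap Q$. If all $f_i$ are convex, then $\mathcal A=P_c\cap Q$.
\end{corollary}

\begin{proof}
The set $\mathcal A$ consists of the points whose backward orbit stays in $Q$, so it contains $P_c\cap Q$. From $g^{-1}(\mathcal A)\subseteq\mathcal A$ and $\Lip(g)\le2$, we get $\mathcal A\subseteq Q_j$ by induction. Conversely, for $x\in\bigcap_jQ_j$ there are $z_j\in Q_{j-1}$ with $\|g(z_j)-x\|\le4r_j$. Then $g^{-1}(x)=\lim_jz_j\in\bigcap_jQ_j$, and repeating this gives $x\in\mathcal A$.

Now let $x\in\mathcal A\setminus P_c$ and let $p$ be an accumulation point of its backward orbit. Along this orbit, all objectives are nondecreasing and bounded. Hence $f_1(g(p))=f_1(p)$, i.e., $p\in P_c$, and $f_i(p)\ge f_i(x)>f_i(g(x))$ for all $i$. This is impossible in the convex case, where $p$ minimizes a convex combination of the objectives.
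\end{proof}

\section{Lower bounds}\label{sec:lower}

Algorithm \ref{algo} shares information between points, and Lemma \ref{lem:avg} uses the inner product. In this section, we show that neither can be dispensed with, even for $k=1$.

\subsection{Autonomous methods}

An \emph{autonomous method with $N$ evaluations} receives a point $x$, adaptively chooses at most $N$ points in $B_\eps(x)$, obtains the value and the entire Clarke subdifferential of $f$ at each of them, and returns a step $V_f(x)$ with $\|V_f(x)\|\le\eps$. It may use a random seed that is the same for all $x$, and all its decisions are measurable.

We call $f:\R^n\to\R$ \emph{simple} if it is piecewise polynomial and Lipschitz and
\[
\tfrac12\le\|\xi\|\le2,\qquad f\Big(x-\eps\frac{\xi}{\|\xi\|}\Big)\le f(x)-\tfrac14\eps\|\xi\|\qquad\forall x\in\R^n,\ \xi\in F_\eps(x).
\]
Such a function has no critical points, and \cite[Algorithm 2]{GP} with Armijo parameter $1/4$ and $\delta<1/2$ accepts its first direction at every point.

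\begin{theorem}\label{thm:auto}
Let $n\ge3$, $\kappa\in(0,1]$ and $\theta>0$. Suppose that an autonomous method with $N$ evaluations satisfies
\[
\E f(x+V_f(x))\le f(x)-\kappa\eps,\qquad\E\|V_f(x)-V_f(x')\|\le\theta\|x-x'\|
\]
for all simple $f$ and all $x,x'\in\R^n$. Then
\[
N+1\ge\frac{\kappa}{18}\exp\Big(\frac{\kappa^2(n-1)}{288(1+\theta)^2}\Big).
\]
\end{theorem}

As in \cite{KS}, we hide directions by concentration of measure. The result there concerns gradients of a uniform approximation of $f$, and its proof integrates them along a segment. A descent step need not be a gradient, so instead we construct two nearby points from which $f$ looks linear with orthogonal gradients.

\begin{proof}
Let $\rho:=\kappa\eps/(12(1+\theta))\le\eps/12$. Let $\pi$ be the projection of $\R$ onto $[-\rho,\rho]$, and let $\chi$ be $0$ on $(-\infty,\rho]$, $1$ on $[3\rho,\infty)$ and affine in between. For $x_0\in\R^n$ and orthonormal $e_1,e_2,e_3$, write $z_j=\langle e_j,y-x_0\rangle$ and define
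\[
f(y):=z_1+z_2-\chi(z_3)\pi(z_1)-(1-\chi(z_3))\pi(z_2).
\]
All gradients of $f$, and hence all $\xi\in F_\eps(x)$, have the form $\xi_1e_1+\xi_2e_2+\xi_3e_3$ with $\xi_1,\xi_2\in[0,1]$, $\xi_1+\xi_2\ge1$ and $|\xi_3|\le1$. Thus $1/2\le\|\xi\|^2\le\min\{3,2(\xi_1+\xi_2)\}$. Since $|f-z_1-z_2|\le\rho$, we get
\[
f\Big(x-\eps\frac{\xi}{\|\xi\|}\Big)-f(x)\le-\frac{\eps\|\xi\|}{2}+\frac\eps6\le-\frac{\eps\|\xi\|}{4},
\]
so $f$ is simple. With $x_1:=x_0+4\rho e_3$, we have
\begin{align*}
f(y)&=\langle e_1,y-x_0\rangle&&\text{on }O_0:=\{|z_2|<\rho,\ |z_3|<\rho\},\\
f(y)&=\langle e_2,y-x_1\rangle&&\text{on }O_1:=\{|z_1|<\rho,\ |z_3-4\rho|<\rho\}.
\end{align*}

Choose the orthonormal triple uniformly at random and $x_0$ uniformly in $B_T(0)$, independently of each other and of the seed. Consider the run of the method at $x_0$ for the linear function $\langle e_1,\cdot-x_0\rangle$. Its evaluation points and the end point of its step only depend on $x_0$, $e_1$ and the seed. Given these, each of $e_2$ and $e_3$ is uniform on the unit sphere of $e_1^\perp$. A uniform unit vector $e\in\R^m$ satisfies $\mathbb P(|\langle e,z\rangle|\ge t)\le2\exp(-mt^2/2)$ for $\|z\|\le1$ \cite[Lemma 2.2]{B}. So except with probability at most
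\[
\alpha:=4(N+1)\exp\Big(-\frac{(n-1)\rho^2}{2\eps^2}\Big),
\]
all these points lie in the open set $O_0$. In that case, the run for $f$ is identical and ends in $O_0$. Since $f-z_1$ is $2$-Lipschitz and vanishes on $O_0$, the descent assumption implies
\[
\E\langle e_1,V_f(x_0)\rangle\le-\kappa\eps+2\eps\alpha.
\]

Given the triple, $x_1$ is uniform in $B_T(4\rho e_3)$. So as $T\to\infty$, the total variation distance between the laws of $(x_1,e_1,e_2,e_3)$ and $(x_0,e_1,e_2,e_3)$ tends to zero. The same argument, with $e_1$ and $e_2$ exchanged, therefore shows that $x_1+V_f(x_1)\in O_1$ except with probability at most $\alpha+o(1)$. Hence
\[
\E\langle e_1,V_f(x_1)\rangle\ge-\rho-\eps\alpha-o(1).
\]
By assumption, the two expectations differ by at most $4\rho\theta$. Letting $T\to\infty$, we obtain $\kappa\eps-3\eps\alpha\le(1+4\theta)\rho\le\kappa\eps/3$. Thus $\alpha\ge2\kappa/9$, which is the claim.
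\end{proof}

\begin{remark}
For fixed $\kappa$ and polynomial $N$, the theorem gives $\theta=\Omega(\sqrt{n/\log n})$. This is sharp up to the logarithm, by the rounding technique from \cite{CCGGP}. Let the seed be a homogeneous Poisson process on $\R^n\times[0,\infty)$, let $y(x)$ be its earliest point in $B_\eps(x)$, and return $-\eps\xi/\|\xi\|$ for the shortest $\xi\in\partial f(y(x))$. The probability of $y(x)\ne y(x')$ is the volume of the symmetric difference of the two balls divided by the volume of their union, which is $O(\sqrt n\|x-x'\|/\eps)$. So $N=1$, $\kappa=1/8$ and $\theta=O(\sqrt n)$ can be achieved. In comparison, on simple functions and with the same oracle, Algorithm \ref{algo} achieves $\theta=1/2$ and a constant $\kappa$ on $X$ with a bounded expected number of evaluations per point (cf.~Remark \ref{rem:search}).
\end{remark}

\subsection{Other norms}\label{sec:norms}

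Since the subdivision algorithm works with boxes, one might prefer the maximum norm. For $p\in[1,\infty]$, we now use the $\ell_p$-norm for the balls in $F_\eps$ and in Definition \ref{def:map}, and the dual norm $\|\cdot\|_*$ for $\sigma_\eps$. The following proof uses the badly complemented subspaces of Sobczyk \cite{So} and, in the spirit of \cite{L}, averages the derivative of a Lipschitz map.

\begin{theorem}
Let $n\ge2$ be a power of two and $p\in[1,\infty]$. There is a convex function $f:\R^n\to\R$ such that every $(\kappa,\theta)$-descent map for $f$ with respect to the $\ell_p$-norm satisfies
\[
\kappa\le16\,\theta\,n^{-|1/p-1/2|}.
\]
\end{theorem}

\begin{proof}
Let $H$ be the normalized Sylvester--Hadamard matrix. It is symmetric and orthogonal, with entries $\pm n^{-1/2}$ and trace zero. So its eigenspaces $E$ and $E^\perp$ for the eigenvalues $-1$ and $1$ have dimension $n/2$. Let $f(x):=\min_{e\in E}\|x-e\|_p$, let $g$ be a descent map and let $V:=g-\id$.

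Every $\xi\in\partial f(y)$ satisfies $\xi\in E^\perp$, $\|\xi\|_*\le1$ and $\langle\xi,y\rangle=f(y)$. If $f(x)=4\eps$, it follows that $2\eps\le\langle\xi,x\rangle\le4\eps\|\xi\|_*$ for all $\xi\in F_\eps(x)$, so $\sigma_\eps(x)\ge1/2$. By convexity,
\begin{equation}\label{eq:inward}
\langle\xi,V(x)\rangle\le f(g(x))-f(x)\le-\frac{\kappa\eps}{2}=-\frac\kappa8\langle\xi,x\rangle\quad\forall\xi\in\partial f(x).
\end{equation}
Let $K:=\{z\in E^\perp:f(z)\le4\eps\}$, let $D_t$ be the Euclidean ball of radius $t$ in $E$ and let $\Omega_t:=K+D_t$. At almost every point $x\in\partial K+D_t$, the outer normal $\nu$ is a positive multiple of a subgradient of $f$ at $x$, and $H\nu=\nu$. By \eqref{eq:inward} and $\int_{\partial K}\langle z,\nu\rangle=\frac n2\vol(K)$, the flux of the Lipschitz field $HV$ through this part of $\partial\Omega_t$ is at most $-\kappa n\vol(\Omega_t)/16$. Since $V$ is bounded, the flux through the remaining part $K+\partial D_t$ is $O(\vol(\Omega_t)/t)$. Letting $t\to\infty$ in the divergence theorem yields
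\[
\operatorname*{ess\,sup}_x|\tr(H\,DV(x))|\ge\kappa n/16.
\]
On the other hand, the columns of $DV(x)$ have $\ell_p$-norm at most $\theta$, and its rows have dual norm at most $\theta$. By H\"older's inequality,
\[
|\tr(H\,DV(x))|\le n^{-1/2}\sum_{i,j}|DV(x)_{ij}|\le\theta\,n^{1/2+\min\{1/p,\,1-1/p\}}=\theta\,n^{1-|1/p-1/2|}.\qedhere
\]
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that the discontinuity of the descent map in \cite{GP} can be removed at the cost of a universal factor in the decrease. The resulting diffeomorphism fixes exactly the Pareto critical set and fits into the classical theory of the subdivision algorithm. On finite sets, a bi-Lipschitz version can be computed with a dimension-free number of tests and searches per point. This is impossible for autonomous methods, and among the $\ell_p$-norms, dimension-free constants only exist for $p=2$.

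Several questions remain for future work. The smooth map in Theorem \ref{thm:main} is an existence result, and the descent guarantee of Algorithm \ref{algo} only concerns the sample points. We have neither analyzed the cost of its convex subproblems nor tested it numerically. We also do not know whether the factor $2.2$ in Corollary \ref{cor:dir} can be lowered to $1$, or whether Theorem \ref{thm:auto} remains true when evaluations arbitrarily far from the current point are allowed.

\end{document}
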